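# A Short Proof of Semilocal Convergence for the Inexact Newton Method under a Weak Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the semilocal convergence theorem of Xu, Xiao, and Liu for the inexact Newton method, including its error estimate. The derivative is assumed to satisfy a Lipschitz condition with nondecreasing $L$ average, the residuals are controlled quadratically, and a scalar majorizing function is required to have a zero. The proof compares each residual with the step of the scalar sequence instead of the step of the method. It also permits smaller constants, which yield explicit criteria under the Kantorovich-type condition and the $\gamma$-condition.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:D\subseteq X\to Y$ is continuously Fréchet differentiable and $X$, $Y$ are Banach spaces. The theorems of Kantorovich [1] and Smale [2] guarantee the convergence of Newton's method for (1.1) from information at or near a starting point $x_0$. Wang [3] brought the two into one framework through the weak Lipschitz condition

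$$\left\|F'(x_0)^{-1}\big(F'(x')-F'(x)\big)\right\|\le\int_{\rho(x)}^{\rho(x)+\|x'-x\|}L(u)\,du\quad\text{whenever }\rho(x)+\|x'-x\|<r. \tag{1.2}$$

Here $r>0$, $\rho(x)=\|x-x_0\|$, and $L$ is positive and nondecreasing.

The inexact Newton method of Dembo, Eisenstat, and Steihaug [4] tolerates a residual $r_n\in Y$ in each linear equation:

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n,\quad n=0,1,2,\ldots. \tag{1.3}$$

Shen and Li [5, 6] obtained criteria of Kantorovich and Smale type for (1.3) under residual controls that include

$$\left\|F'(x_0)^{-1}r_n\right\|\le\eta_n\left\|F'(x_0)^{-1}F(x_n)\right\|^2,\qquad \eta_n\ge0,\quad \eta:=\sup_n\eta_n<\infty. \tag{1.4}$$

Xu, Xiao, and Liu [7, Theorem 3.2] combined (1.2) with (1.4). For $\eta<1$, and under an explicit bound on $\|F'(x_0)^{-1}F(x_0)\|$, they showed that $\{x_n\}$ converges to a solution $x^*$ with $\|x_n-x^*\|\le t^*-t_n$, where $\{t_n\}$ is a scalar sequence with limit $t^*$. Later work on the method, such as [8, 9], seeks larger convergence domains and tighter error bounds.

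The proof in [7] rests on five lemmas, two of them quoted from other papers. Its longest part bounds $F(x_n)$, and hence $r_n$, in terms of the step $s_n$, and then transfers the resulting estimate to the scalar sequence. The point of the present paper is that this part can be avoided. The induction hypothesis already bounds $\|F'(x_0)^{-1}F(x_n)\|$ by the *scalar* step $t_{n+1}-t_n$, so the quadratic term of the majorizing function absorbs the residual at once. What remains needs only the tangent inequality for a convex function, the Neumann series, and the fundamental theorem of calculus.

The majorant principle is due to Kantorovich, and the majorizing functions below are those of [7]. The work closest in method is that of Ferreira and Svaiter. Their simplified analysis of the exact Newton method [10, 11] propagates one bound on $\|x-x_0\|$ and one on $\|F'(x_0)^{-1}F(x)\|$. We borrow this form of the induction, their normalization $F'(x_0)=I$, and their use of convexity for the scalar iteration. In [12] they also bound residuals through a majorant, for a fixed relative tolerance. That analysis uses a two-parameter scalar iteration, requires the majorant to take negative values, and leads to different error bounds. Under (1.4) we need neither the second parameter nor the negative values.

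Section 2 sets up the scalar sequence. Section 3 proves the convergence theorem for a range of constants that contains those of [7]. Section 4, which is not needed for that proof, works out two special cases.

## 2. Preliminaries

We write $B(x,R)$ for the open ball of radius $R$ about $x$. Fix $R>0$ and a positive nondecreasing function $L$ on $[0,R)$, and put $\ell(t)=\int_0^tL(u)\,du$. Given $\beta>0$, $0\le\lambda<1$, $\omega\ge1$, and $\sigma\ge0$, define on $[0,R)$

$$\begin{aligned}\varphi(t)&=\beta-(1-\lambda)t+\sigma t^2+\omega\int_0^tL(u)(t-u)\,du,\\ \psi(t)&=\beta-t+\omega\int_0^tL(u)(t-u)\,du.\end{aligned} \tag{2.1}$$

The derivative

$$\varphi'(t)=-(1-\lambda)+2\sigma t+\omega\ell(t) \tag{2.2}$$

is strictly increasing, so $\varphi$ is strictly convex. Let $p$ denote either $-\varphi'$ or $-\psi'=1-\omega\ell$. In both cases

$$-\varphi'(t)\le p(t)\le1-\ell(t). \tag{2.3}$$

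The majorizing sequence is

$$t_0=0,\qquad t_{n+1}=t_n+d_n,\qquad d_n=\frac{\varphi(t_n)}{p(t_n)}. \tag{2.4}$$

The choice $p=-\varphi'$ gives Newton's method for $\varphi$, while $p=-\psi'$ is the one used in the computations (3.16) and (3.20) of [7]. Our argument uses only (2.3), so it covers the recursion (2.9) of [7] with either denominator.

**Lemma 2.1.** *Suppose that $\varphi$ has a zero in $(0,R)$, and let $t^*$ be the smallest one. Then $\{t_n\}$ is well defined and increases strictly to $t^*$. Moreover,*

$$0<\varphi(t_n)\le\beta,\qquad -\varphi'(t_n)\,d_n\le\varphi(t_n)\le\big(1-\ell(t_n)\big)\,d_n. \tag{2.5}$$

*Proof.* Let $0\le t<t^*$. Since $\varphi(0)=\beta$ and $t^*$ is the first zero, strict convexity gives $\varphi(t)\le\beta$ and

$$0<\varphi(t)<-\varphi'(t)(t^*-t)\le p(t)(t^*-t). \tag{2.6}$$

Hence $p(t)>0$ and $t<t+\varphi(t)/p(t)<t^*$, so $\{t_n\}$ is well defined, increases strictly, and stays below $t^*$. Multiplying (2.3) at $t_n$ by $d_n$ gives the rest of (2.5). Finally, $0<\varphi(t_n)\le d_n\to0$, so $\lim t_n$ is a zero of $\varphi$ and must equal $t^*$. □

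## 3. Semilocal Convergence Analysis

From now on, $B(x_0,R)\subseteq D$, the operator $F'(x_0)$ is invertible, and the residuals are arbitrary subject to (1.4). Put $\alpha=\|F'(x_0)^{-1}F(x_0)\|$. We assume $\alpha>0$, since otherwise $x_0$ solves (1.1) and the iteration is stationary. The constants in (2.1) are to satisfy

$$\omega\ge1+\eta\alpha,\qquad\sigma\ge\frac{\eta}{\omega},\qquad\beta=\omega\alpha. \tag{3.1}$$

**Theorem 3.1.** *Assume (3.1). Suppose that $\varphi$ has a zero in $(0,R)$, that $t^*$ is the smallest one, and that (1.2) holds with $r=t^*$. Then the iteration (1.3) is well defined, stays in $B(x_0,t^*)$, and converges to a solution $x^*$ of (1.1). For either choice of $p$ in (2.4),*

$$\|x_n-x^*\|\le t^*-t_n,\quad n=0,1,2,\ldots. \tag{3.2}$$

*Proof.* Multiplying $F$ and every $r_n$ by $F'(x_0)^{-1}$ changes neither the iterates nor the hypotheses, so we may assume $F'(x_0)=I$. We show by induction that

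$$\|x_n-x_0\|\le t_n,\qquad\omega\|F(x_n)\|\le\varphi(t_n). \tag{3.3}$$

For $n=0$ both are equalities. Assume (3.3) for some $n$, and write $t=t_n$, $d=d_n$.

By (2.5) and (3.3), $\|F(x_n)\|\le\alpha$ and $\|F(x_n)\|\le d/\omega$. Inserting these bounds in $\|r_n\|\le\eta\|F(x_n)\|^2$ and using (3.1), we get, respectively,

$$\|r_n\|\le(\omega-1)\|F(x_n)\|,\qquad\omega\|r_n\|\le\sigma d^2. \tag{3.4}$$

By (1.2) and (2.5), $\|F'(x_n)-I\|\le\ell(t)<1$. The Neumann series shows that $F'(x_n)$ is invertible and that

$$\|s_n\|\le\frac{\|F(x_n)\|+\|r_n\|}{1-\ell(t)}\le\frac{\omega\|F(x_n)\|}{1-\ell(t)}\le\frac{\varphi(t)}{1-\ell(t)}\le d. \tag{3.5}$$

Thus $\|x_{n+1}-x_0\|\le\rho(x_n)+\|s_n\|\le t_{n+1}<t^*$. With $v=s_n/d$, equation (1.3) gives

$$F(x_{n+1})=r_n+\int_0^d\big[F'(x_n+uv)-F'(x_n)\big]v\,du. \tag{3.6}$$

Since $\|v\|\le1$, $\rho(x_n)\le t$, and $L$ is nondecreasing, (1.2) bounds the norm of the integrand by $\ell(t+u)-\ell(t)$. Using (3.4), (2.2), and (2.5) in turn, we obtain

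$$\begin{aligned}\omega\|F(x_{n+1})\|&\le\sigma d^2+\omega\int_0^d\big[\ell(t+u)-\ell(t)\big]\,du=\int_0^d\big[\varphi'(t+u)-\varphi'(t)\big]\,du\\ &=\varphi(t_{n+1})-\varphi(t)-\varphi'(t)\,d\le\varphi(t_{n+1}).\end{aligned} \tag{3.7}$$

This closes the induction.

By (3.5), $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ converges to some $x^*\in\overline{B(x_0,t^*)}\subseteq D$, and letting $m\to\infty$ gives (3.2). Since $\varphi(t_n)\to0$, (3.3) gives $F(x^*)=0$. □

The theorem of Xu, Xiao, and Liu corresponds to one choice of the constants. Let $0\le\lambda<1$ and $\eta<1$, and let $L$ be integrable on $[0,R]$, so that $\varphi$ extends continuously to $[0,R]$. Set

$$\omega=1+\sqrt\eta,\qquad\beta=\omega\alpha,\qquad\sigma=\frac{\eta(1+\sqrt\eta)\left(1+\int_0^RL(u)\,du\right)^2}{(1-\sqrt\eta)^2}, \tag{3.8}$$

$$\begin{aligned}r_\lambda&=\sup\{r\in(0,R):\omega\ell(r)+2\sigma r\le1-\lambda\},\\ b_\lambda&=(1-\lambda)r_\lambda-\sigma r_\lambda^2-\omega\int_0^{r_\lambda}L(u)(r_\lambda-u)\,du.\end{aligned} \tag{3.9}$$

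**Corollary 3.2** ([7, Theorem 3.2]). *In the setting of (3.8) and (3.9), suppose that $\beta\le\min\{1/\sqrt\eta,\,b_\lambda\}$, where $1/0=\infty$. Then $\varphi$ has exactly one zero $t^*$ in $[0,r_\lambda]$. If $\overline{B(x_0,t^*)}\subseteq B(x_0,R)$ and (1.2) holds with $r=t^*$, then the iteration (1.3) converges to a solution $x^*$ of (1.1), and (3.2) holds.*

*Proof.* We have $\varphi'<0$ on $[0,r_\lambda)$ and $\varphi(0)>0\ge\beta-b_\lambda=\varphi(r_\lambda)$. So $\varphi$ has exactly one zero $t^*$ in $[0,r_\lambda]$, and the inclusion of balls means that $t^*<R$. Also $\eta\alpha\le\eta\beta\le\sqrt\eta$ and $\sigma\ge\eta\ge\eta/\omega$. Thus (3.1) holds and Theorem 3.1 applies. □

For $\eta=0$, the choice $\omega=1$, $\sigma=\lambda=0$ gives Wang's majorant estimate for Newton's method [3].

*Remark 3.3.* The argument dispenses with three parts of the proof in [7].

1. The estimates (3.11)–(3.14) there bound $\|F'(x_0)^{-1}F'(x_n)s_n\|$ from below and $\|F'(x_0)^{-1}F'(x_n)\|$ from above, in order to compare the residual with $\|s_n\|^2$. The second inequality in our (3.4) makes them unnecessary. The factor $\big(1+\int_0^RL\big)^2/(1-\sqrt\eta)^2$ and the restriction $\eta<1$ disappear with them.
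2. Lemma 2.4 there, a monotonicity result quoted from [3], serves to pass from $\|s_n\|$ to $d_n$. The integral in our (3.6) already runs over $[0,d_n]$.
3. Lemma 2.2 there differentiates the scalar iteration map, proves it monotone, and treats a degenerate endpoint separately. The tangent inequality (2.6) replaces this analysis, also when $\varphi'(t^*)=0$.

## 4. Application

We now take the constants

$$\lambda=0,\qquad\omega=1+\eta\alpha,\qquad\sigma=\frac\eta\omega,\qquad\beta=\omega\alpha, \tag{4.1}$$

and $p=-\varphi'$. Under the hypotheses of Corollary 3.2, none of these constants exceeds its counterpart there. The function $\varphi$ is then pointwise no larger, so its first zero exists and is no larger either.

### 4.1. Kantorovich-Type Condition

When $L$ is a positive constant, the right side of (1.2) is $L\|x'-x\|$, and

$$\varphi(t)=\omega\alpha-t+\left(\frac\eta\omega+\frac{\omega L}{2}\right)t^2. \tag{4.2}$$

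**Corollary 4.1.** *Suppose that*

$$h:=2L\alpha(1+\eta\alpha)^2+4\eta\alpha\le1,\qquad t^*:=\frac{2\alpha(1+\eta\alpha)}{1+\sqrt{1-h}}<R, \tag{4.3}$$

*and that (1.2) holds with the constant $L$ and $r=t^*$. Then the iteration (1.3), with residuals satisfying (1.4), converges to a solution $x^*$ of (1.1), and (3.2) holds. If $h<1$, then*

$$\|x_n-x^*\|\le q^{2^n-1}t^*,\qquad q=\frac{1-\sqrt{1-h}}{1+\sqrt{1-h}}. \tag{4.4}$$

*Proof.* The polynomial (4.2) has discriminant $1-h$ and smaller root $t^*$, so Theorem 3.1 applies. For $h<1$, its other root is $t^{**}=t^*/q$. The rest is a classical computation (see [13] or the appendix of [10]). For either root $z$,

$$z-t_{n+1}=\frac{(z-t_n)^2}{t^*+t^{**}-2t_n}.$$

Hence the ratio $(t^*-t_n)/(t^{**}-t_n)$ is squared at each step, and $t^*-t_n=q^{2^n}(t^{**}-t_n)\le q^{2^n-1}t^*$. □

For $\eta=0$, the condition $h\le1$ is Kantorovich's criterion $2L\alpha\le1$.

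### 4.2. γ-Condition

Let $\gamma>0$ and $R=1/\gamma$. Suppose that $F$ is twice continuously differentiable on $B(x_0,1/\gamma)$, with

$$\left\|F'(x_0)^{-1}F''(x)\right\|\le L(\rho(x)),\qquad L(u)=\frac{2\gamma}{(1-\gamma u)^3}. \tag{4.5}$$

Integrating $F''$ along the segment from $x$ to $x'$ gives (1.2) for every $r<1/\gamma$. In this case

$$\varphi(t)=\omega\alpha-t+\frac\eta\omega t^2+\frac{\omega\gamma t^2}{1-\gamma t},\quad0\le t<\frac1\gamma. \tag{4.6}$$

The integral $\int_0^RL(u)\,du$ diverges, but it plays no part in Theorem 3.1.

**Corollary 4.2.** *Assume (4.5), and put $c=\omega\gamma+\eta/\omega$ with $\omega=1+\eta\alpha$. If*

$$\omega\alpha\left(\sqrt c+\sqrt{c+\gamma}\right)^2\le1, \tag{4.7}$$

*then (4.6) has a smallest zero $t^*$ in $(0,1/\gamma)$. The iteration (1.3), with residuals satisfying (1.4), converges to a solution $x^*$ of (1.1), and (3.2) holds.*

*Proof.* Put $a=\sqrt c$, $b=\sqrt{c+\gamma}$, and $\tau=1/(b(a+b))$. Then $1-\gamma\tau=a/b\in(0,1)$, and

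$$\varphi(\tau)\le\omega\alpha-\tau+\frac{c\tau^2}{1-\gamma\tau}=\omega\alpha-\frac1{(a+b)^2}\le0.$$

Thus $\varphi$ has a zero in $(0,\tau]$, and Theorem 3.1 applies. □

For $\eta=0$, condition (4.7) becomes the criterion $\alpha\gamma\le3-2\sqrt2$ for Newton's method, as in [3].
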